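# Why Iterate? A Tight Computational Hierarchy for Rounds of Human Feedback in KL-Regularized RLHF

Claude

*Autonomous unpublished manuscript*

## Abstract

Alignment pipelines collect human feedback in several rounds. Existing theory explains this by exploration, which gives no reason to iterate once the offline data cover the optimal policy. We show that there is a computational reason, and we determine how many rounds it requires.

Let $\eta$ be the KL coefficient. Given offline coverage, a policy improvement oracle and any polynomial-time supervised reward learner, $T$ rounds of feedback suffice at a cost polynomial in $\exp(1/(\eta T))$. If one-way functions exist, this exponent is optimal up to a constant. The lower bound holds even when the offline responses come from the optimal policy and every round returns exact rewards for arbitrary queries. Polynomial time on problems of size $n$ therefore takes $\Theta(1/(\eta\log n))$ rounds, although zero rounds suffice statistically. Moreover, $T+1$ rounds are strictly more powerful than $T$ rounds for every $T$, and this hierarchy is equivalent to the existence of one-way functions. Under the subexponential hardness of Learning with Errors, the same round complexity arises for rewards that count the steps accepted by linear verifiers.

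## 1 Introduction

*Reinforcement Learning from Human Feedback* (RLHF) is usually run as a loop. A model is deployed, its responses are labeled, and it is retrained. Each pass must wait for annotators, so the number of passes is an important cost.

Xiong et al. (2024) formulated this loop as a KL-regularized contextual bandit and analyzed offline, online and hybrid algorithms. Their hybrid algorithm assumes that the offline data cover the optimal policy. Under that assumption their pessimistic offline algorithm succeeds too, so they ask what the online rounds are for. They suggest that online data improve the coverage constant. They also find that iterating on *pseudo-labels* from a learned reward model helps, but they rank this below real feedback. We study the question behind both remarks:

> *Suppose that the offline data cover the optimal policy, the reward is easy to learn by supervised learning, and learned rewards are easy to optimize. How many rounds of real feedback does an efficient algorithm still need?*

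For linear rewards the answer is zero, because pessimism leads to a convex problem. We show that in general the answer is of order $1/(\eta\log n)$. Our contributions are as follows.

- **A reduction with few rounds (Section 3).** We optimize against the minimum of all reward models trained so far. With $T$ rounds, the cost is polynomial in $e^{1/(\eta T)}$. The reward learner is a black box, and no uncertainty estimator or eluder dimension is involved.
- **A matching lower bound (Section 4).** If one-way functions exist, efficient algorithms need $e^{\Omega(1/(\eta(T+1)))}/(T+2)$ observations, up to a constant factor. They may do any polynomial-time computation between rounds, including pseudo-labeling.
  - For every $T$, some family is solvable in polynomial time with $T+1$ rounds but not with $T$.
  - The cryptographic assumption is necessary.
- **A natural hard class (Section 5).** Let each step of a response be checked by a linear classifier, with partial credit for the longest valid prefix. Under a lattice assumption, an efficient algorithm gains only logarithmically many steps per round, even with demonstrations that are always correct.

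### 1.1 Related Work

**Theoretical study of RLHF.** Pessimism is sample efficient under single-policy coverage (Zhu et al., 2023; Zhan et al., 2024; Xiong et al., 2024). Online data can remove or reduce the dependence on coverage (Xie et al., 2024; Zhao et al., 2024; Bose et al., 2024). Kim et al. (2026) prove that on-policy sampling improves coverage, and that two rounds suffice for linear models with an optimal design. These explanations are statistical. Tang et al. (2024) and Swamy et al. (2025) argue that such explanations do not fully account for the observed advantage of online methods. Foster et al. (2025) prove computational lower bounds for exploration from a base model, in a setting without offline coverage.

**Hybrid RL.** Song et al. (2023) proposed online data as a computationally convenient substitute for pessimism. The closest predecessor of our upper bound is the hybrid actor-critic of Zhou et al. (2024). It also fits a regression to offline and on-policy data without a rank condition, and its analysis uses order $\log|\mathcal A|/\epsilon^2$ rounds. Our round count does not depend on $\epsilon$. Taking the minimum of reward models is due to Coste et al. (2023). Our output rule is inspired by the multi-step rejection sampling of Xiong et al. (2024).

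**Hardness of learning and adaptivity.** Kalai and Kanade (2021) give evidence that learning under covariate shift is harder than PAC learning. Blum (1994) used one-way functions to separate learning models. Our chains follow the pointer-chasing pattern of Nisan and Wigderson (1993). Round lower bounds are also known for property testing (Canonne and Gur, 2018) and boosting (Karbasi and Larsen, 2024). Those round bounds are information-theoretic, whereas our offline data already contain enough information to solve the problem. Writing lattice decryption as polynomial threshold functions comes from Klivans and Sherstov (2009), Diakonikolas et al. (2022) and Tiegel (2023). Our converse follows the idea of Impagliazzo and Levin (1990) that inversion permits Bayesian prediction.

## 2 Formulation and Existing Approaches

### 2.1 Formulation of Multi-Round RLHF

Prompts $x\sim d_0$ and responses $a$ lie in finite sets $\mathcal X$ and $\mathcal A$. For an unknown reward $r^*:\mathcal X\times\mathcal A\to[0,1]$ and a known initial policy $\pi_0$, the objective is
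$$
J(\pi)=\mathbb E_{x\sim d_0}\Big[\mathbb E_{a\sim\pi(\cdot|x)}r^*(x,a)-\eta D_{\rm KL}\big(\pi(\cdot|x)\,\|\,\pi_0(\cdot|x)\big)\Big].
$$
The *Gibbs policy* of a function $f$ is $\pi_f(a|x)=\pi_0(a|x)e^{f(x,a)/\eta}/Z_f(x)$. The optimal policy is $\pi^*=\pi_{r^*}$. Sampling from $\pi_f$ is the policy improvement oracle of Xiong et al. (2024).

As in their hybrid algorithm, each response is compared with a reference. We use a fixed reference response $\bot$, which need not lie in the support of $\pi_0$. Put
$$\rho^*(x,a)=r^*(x,a)-r^*(x,\bot).$$
A Bradley–Terry *label* for $(x,a)$ equals $1$ with probability $\sigma(\rho^*(x,a))$, where $\sigma$ is the sigmoid. We often use that $\sigma'\ge1/6$ on $[-1,1]$.

A *record from a policy $\nu$* consists of $x\sim d_0$, $a\sim\nu(\cdot|x)$ and $K\ge1$ independent labels. We write
$$\operatorname{err}_\nu(\rho)=\mathbb E_{x\sim d_0,\,a\sim\nu(\cdot|x)}\big(\rho(x,a)-\rho^*(x,a)\big)^2 .$$
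The offline data are independent records from an unknown policy $\mu$. We say that $\mu$ *covers $\pi$ with constant $C$* if $\pi(a|x)\le C\mu(a|x)$ for all $x$ and $a$.

**Definition 1 ($T$-round algorithm).** The algorithm may draw offline records and unlabeled prompts at any time. At most $T$ times, it submits a batch of queries $(x,a)$ and then receives feedback on the whole batch. It outputs a sampler for a policy $\hat\pi$. It runs in polynomial time if both it and the sampler do.

Our algorithms use only labels on fresh prompts. Our lower bounds reveal the exact reward of every record and query, so they apply to any comparison scheme.

**Definition 2 (Reward learner).** For each $\zeta\in(0,1)$, a reward learner specifies numbers $N$ and $K$. Given $N$ independent records from any policy $\nu$, it returns $\hat\rho:\mathcal X\times\mathcal A\to[-1,1]$ with $\mathbb E\operatorname{err}_\nu(\hat\rho)\le\zeta$.

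The learner promises nothing outside its training distribution, or when the labels do not come from $r^*$.

**Definition 3 (Samplable and tractable families).** A family fixes $\pi_0$ and $\eta$ for each size $n$. A hidden uniform seed of length $\operatorname{poly}(n)$ determines $(d_0,\mu,r^*)$.

The family is *samplable* if, given the seed, one can evaluate $r^*$ and sample from $d_0$, $\mu$ and $\pi^*$ in polynomial time. It is *tractable* if it also has the following two procedures, which do not see the seed and are correct for all but a negligible fraction of seeds:

1. a reward learner running in time $\operatorname{poly}(n,1/\zeta)$;
2. a polynomial-time sampler for $\pi_f$, whenever $f$ is the minimum of a list of outputs of that learner.

A tractable family thus comes with an implementation of the oracle. We do not grant an oracle for arbitrary reward circuits, since it could solve SAT.

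**Notation.** Logarithms are natural, and $\operatorname{negl}(n)=n^{-\omega(1)}$. Parameters that depend on $n$ are computable in polynomial time. We ignore exponentially small rounding errors in sampling. In statements about families, expectations include the seed.

### 2.2 The Insufficiency of Statistical Arguments

Under coverage, polynomial sample complexity never requires feedback. The following is the standard guarantee for pessimism (cf. Zhan et al., 2024).

**Proposition 1.** Suppose that $r^*$ lies in a known finite class $\mathcal F$ and that $\mu$ covers $\pi$ with constant $C$. A computationally unbounded zero-round algorithm achieves $J(\hat\pi)\ge J(\pi)-\epsilon$ with probability $1-\delta$, using $\operatorname{poly}(C,1/\epsilon,\log(|\mathcal F|/\delta))$ records.

This applies to every samplable family, because the seed has polynomial length. Any need for further rounds must come from computation.

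### 2.3 Preliminary

**Gibbs policies.** We use the variational identity
$$
\eta\log Z_f(x)=\max_\nu\big\{\mathbb E_\nu f(x,\cdot)-\eta D_{\rm KL}(\nu\|\pi_0(\cdot|x))\big\},\tag{1}
$$
whose maximizer is $\pi_f(\cdot|x)$. The next lemma implements the oracle for our hard families.

**Lemma 1.** Suppose that $f(x,\cdot)$ takes values in a known list $v_0<\dots<v_M$. Suppose also that we can compute $\pi_0(f\ge v_i\mid x)$ for each $i$, and sample from $\pi_0(\cdot|x)$ conditioned on this event. Then we can sample from $\pi_f(\cdot|x)$ with polynomial overhead.

*Proof.* We have $e^{f/\eta}=e^{v_0/\eta}+\sum_{i\ge1}(e^{v_i/\eta}-e^{v_{i-1}/\eta})\mathbf 1\{f\ge v_i\}$. So $\pi_f$ is a mixture of the conditioned distributions, with computable weights. ∎

**Cryptographic tools.** A one-way function is a polynomial-time function that every polynomial-time algorithm inverts on a random input with only negligible probability. We use three known results.

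**Lemma 2.**

(a) (Goldreich et al., 1986; Håstad et al., 1999.) If one-way functions exist, there are *pseudorandom functions* $F_k$ with $k\in\{0,1\}^n$ and any polynomial input and output lengths. They are computable in polynomial time. For uniform $k$, no polynomial-time algorithm with oracle access distinguishes $F_k$ from a random function with non-negligible advantage.

(b) (Naor, 1991.) If one-way functions exist, there is a polynomial-time *commitment* $\operatorname{Com}_\tau(k;\omega)$ with public randomness $\tau$ and private randomness $\omega$. Commitments to any two efficiently chosen messages are computationally indistinguishable. For all but a negligible fraction of $\tau$, the scheme is *binding*: no string is a commitment to two different messages.

(c) (Impagliazzo and Luby, 1989.) Suppose that one-way functions do not exist. Let $g_n$ be a polynomial-time function of $\operatorname{poly}(n)$ uniform bits $\xi$, and let $\delta=1/\operatorname{poly}(n)$. There is a polynomial-time algorithm $I$ such that, for infinitely many $n$, the laws of $(I(g_n(\xi)),g_n(\xi))$ and $(\xi,g_n(\xi))$ are within $\delta$ in total variation.

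## 3 Hybrid Learning with a Black-Box Reward Learner

### 3.1 Algorithm

Every reward model is trained partly on offline data, so their minimum stays accurate on covered responses. When a new model lowers the minimum on responses that the current policy favors, the partition function falls. It can fall by a factor of at most $e^{2/\eta}$ in total.

**Algorithm 1: Min-Ensemble RLHF**

1. **Input:** a number of rounds $T\ge1$, and a reward learner with accuracy $\zeta$ and sample size $N$. Set $f_1\equiv1$.
2. For $t=1,\dots,T$:
   - Deploy $\pi_t=\pi_{f_t}$ and collect $N$ records from it.
   - Pair these with $N$ unused offline records, and keep one record from each pair by a fair coin.
   - Run the learner on the kept records to obtain $\hat\rho_t$. Set $f_{t+1}=\min\{f_t,\hat\rho_t\}$.
3. **Output** the following policy $\hat\pi$. On prompt $x$, draw $t$ uniformly from $[T]$ and $a\sim\pi_t(\cdot|x)$. Accept $a$ with probability $e^{(f_{t+1}(x,a)-f_t(x,a))/\eta}$, and repeat until a response is accepted.

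### 3.2 Main Results: Few Rounds Reduce RLHF to Supervised Learning

**Theorem 1.** Let $\Lambda=e^{2/(\eta T)}$. For every policy $\pi$ that $\mu$ covers with constant $C$, Algorithm 1 satisfies
$$
\mathbb E\big[J(\pi)-J(\hat\pi)\big]\le\sqrt{2CT\zeta}+\sqrt{2\Lambda\zeta}.
$$
On every prompt, the output sampler makes at most $\Lambda$ trials in expectation.

The proof is in Appendix B. The choice $\zeta=\epsilon^2/(8\max\{CT,\Lambda\})$ gives suboptimality $\epsilon$. On a tractable family, the total cost is then $\operatorname{poly}(n,C,T,1/\epsilon,e^{1/(\eta T)})$.

**Getting rid of the dimension.** The hybrid guarantee of Xiong et al. (2024) uses $\tilde O(d)$ rounds for $d$-dimensional linear rewards. Here $\lceil1/\eta\rceil$ rounds make $\Lambda$ a constant, whatever the reward class and the target accuracy.

**Stochastic references.** The proof uses only that $\rho^*\in[-1,1]$ differs from $r^*$ by a function of $x$. It therefore also applies to a stochastic reference policy, with $r^*$ centered at its mean under that policy.

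## 4 A Hierarchy of Feedback Rounds

### 4.1 Setup

A hard family must keep the reward learnable under *every* response distribution, while demonstrations remain useless. It must also resist an algorithm that edits a demonstration and asks for feedback on the result.

Fix integers $H,\ell\ge1$ and set $\eta=1/(4H\ell)$. For each *level* $j\in[H]$, draw a uniform secret $s_j=(k_j,\omega_j)\in\mathbb F_2^m$. It consists of a key $k_j\in\{0,1\}^n$ and commitment randomness $\omega_j$.

A prompt is a uniform pair $x=(u,i)\in\mathbb F_2^m\times[m]$. Every prompt also carries the same header, which lists $\tau$ and all commitments $\operatorname{Com}_\tau(k_j;\omega_j)$. The reward ignores the header.

A response is $a=(a_1,\dots,a_H)$ with $a_j\in\{0,1\}^\ell$, and $\pi_0$ is uniform. The response *passes level $j$* if
$$a_j=F_{k_j}(x,a_{j+1},\dots,a_H),$$
where inputs are padded to a fixed length. Exactly one response per prompt passes every level. Let $D(x,a)$ be the first failed level, or $H+1$ if there is none. Set $r^*(x,\bot)=0$ and
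$$
r^*(x,a)=\begin{cases}1,&D=H+1,\\[4pt] \dfrac{4(D-1)+2s_D[i]+\langle s_D,u\rangle}{8H},&D\le H,\end{cases}\tag{2}
$$
where the inner product is taken modulo $2$. A failure earns less than $1/2$. The offline policy is $\mu=\pi^*$.

Failures at level $j$ reveal information about $s_j$, which makes the reward learnable. To observe them, one must first pass all earlier levels. Editing $a_j$ in a demonstration changes the inputs to all earlier checks, so it gives no shortcut.

### 4.2 Main Results: Every Round Counts

**Theorem 2.** Suppose that one-way functions exist, and let $H$ and $\ell$ be polynomially bounded.

(a) The family above is tractable, and $\mu$ covers $\pi^*$ with constant $1$.

(b) Let $0\le T<H$. Consider any polynomial-time $T$-round algorithm that uses at most $Q\ge1$ records and queries. Even if it may query arbitrary prompts and observe exact rewards,
$$
\mathbb E\big[J(\pi^*)-J(\hat\pi)\big]\ge0.3-(T+2)\,Q\,2^{-\ell\lfloor H/(T+1)\rfloor}-\operatorname{negl}(n).
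$$

(c) If $\ell=n$, a polynomial-time $H$-round algorithm has negligible expected suboptimality. It uses one label per fresh prompt.

The proof is in Appendix C. Since $\ell\lfloor H/(T+1)\rfloor\ge1/(8\eta(T+1))$, suboptimality $0.1$ requires
$$Q\ \ge\ \frac{2^{1/(8\eta(T+1))}}{6(T+2)}$$
for large $n$. This matches the exponent of Theorem 1 up to a constant.

**Corollary 1.** Suppose that one-way functions exist.

(a) *Strict hierarchy.* For every polynomially bounded $T\ge0$, some tractable family with $\mu=\pi^*$ is solvable in polynomial time with $T+1$ rounds. On this family, every polynomial-time $T$-round algorithm has expected suboptimality at least $0.3-\operatorname{negl}(n)$.

(b) *Round complexity.* Let $1/(4\eta)$ be a polynomially bounded integer. For any constant $c>0$, $\lceil c/(\eta\log n)\rceil$ rounds suffice to reach any inverse-polynomial accuracy in polynomial time. This holds on all but a negligible fraction of seeds of every tractable family that covers $\pi^*$ with a polynomial constant. On one such family, no polynomial-time algorithm with $T+1=o(1/(\eta\log n))$ reaches expected suboptimality $0.1$.

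*Proof.* For (a), take $H=T+1$ and $\ell=n$. For the upper bound in (b), Theorem 1 applies with $\Lambda\le n^{2/c}$. For the lower bound, take $\ell=1$, so that $\lfloor H/(T+1)\rfloor=\omega(\log n)$. ∎

**Pseudo-labels cannot replace feedback.** Reward ensembles, uncertainty heuristics and multi-step rejection sampling against a proxy reward are all computations between rounds. No polynomial-time combination of them reduces the order of the worst-case round count.

### 4.3 The Cryptographic Assumption Is Necessary

**Theorem 3.** Suppose that one-way functions do not exist. Consider any samplable family in which $\mu$ covers $\pi^*$ with constant $C=\operatorname{poly}(n)$, and let $\epsilon=1/\operatorname{poly}(n)$. Then a polynomial-time zero-round algorithm has expected suboptimality at most $\epsilon$ for infinitely many $n$.

The proof is in Appendix D. Hence the conclusion of Corollary 1(a), for any one value of $T$, is equivalent to the existence of one-way functions. In particular, if the first round is ever necessary in this sense, then so is the $(T+1)$-st for every $T$.

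## 5 The Hierarchy for Linear Verifiers

### 5.1 Setup

The reward (2) was designed to leak secrets. We now obtain the same round complexity for a simple model of partial credit.

A response is $a\in\{0,1\}^H$, and $\pi_0$ is uniform. Step $j$ has known features $\phi_j(x)\in\mathbb R^d$ with $\|\phi_j(x)\|\le1$. Token $b$ is *valid* at step $j$ if $\langle\theta_{j,b},\phi_j(x)\rangle>0$. We assume that $\|\theta_{j,b}\|\le B$ and $|\langle\theta_{j,b},\phi_j(x)\rangle|\ge1$. The reward is
$$r^*(x,a)=\frac{\text{length of the longest valid prefix of }a}{H},\qquad r^*(x,\bot)=0 .$$
The Perceptron learns this class in time $\operatorname{poly}(d,H,B,1/\zeta)$ under every distribution of prompts and responses (Appendix E).

**Assumption 1 (Subexponential Learning with Errors).** Let $s$ be uniform in $\{\pm1\}^n$. An LWE sample is $(u,y)$, where $u$ is uniform in $[0,1)^n$, $y=\langle s,u\rangle+e\bmod1$, and $e\sim\mathcal N(0,n^{-4})$. In a null sample, $y$ is uniform and independent of $u$. Every algorithm running in time $2^{n^{0.9}}$ distinguishes LWE samples from null samples with advantage at most $2^{-n^{0.9}}$, for all large $n$.

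Diakonikolas et al. (2022, Lemma 2.5) derive the hardness of this variant from the subexponential hardness of standard LWE.

### 5.2 Main Results: Logarithmically Many Steps per Round

**Theorem 4.** Under Assumption 1, there are $d=\exp(\Theta(n^{0.6}\log n))$ and $B=d^{O(1)}$ with the following property. Let $\log d\le H\le d$ and $\eta=1/(10H)$. There is a family of linear-verifier instances, tractable with size parameter $d$, such that:

(a) every offline response has reward $1$, $J(\mu)\ge0.93$, and $J(\pi^*)-J(\mu)=o(1)$;

(b) Algorithm 1 attains $\mathbb EJ(\hat\pi)\ge J(\pi^*)-o(1)$ in time $\operatorname{poly}(d)$ with $\lceil1/(\eta\log d)\rceil$ rounds;

(c) every $\operatorname{poly}(d)$-time $T$-round algorithm that queries only unlabeled prompts drawn from $d_0$ satisfies
$$\mathbb EJ(\hat\pi)\le O\big((T+1)\,\eta\log d\big)+o(1).$$

In (c), the algorithm may revisit these prompts and observe exact rewards. The implied constant depends on the exponent of its running time. The proof is in Appendix E.

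**Size of the gap.** With $T+1=o(1/(\eta\log d))$, an efficient algorithm has value $o(1)$. The policy that generated its data has value at least $0.93$.

## 6 Conclusion

Good offline coverage removes the statistical need for online feedback, but it does not remove the computational need. If one-way functions exist, an efficient reduction from RLHF to supervised reward learning takes $\Theta(1/(\eta\log n))$ rounds, and every additional round enlarges the set of solvable problems.

The lower bounds concern worst-case families, and the constants in the exponents do not match. Theorem 4 covers a nearly optimal policy and excludes queries on offline prompts, while Theorem 2 has neither restriction. The general-purpose learners for both hard families use several labels per record. We do not know whether the hierarchy persists for classes that are learnable under every response distribution from one label per record.

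## A Proof of the Offline Guarantee

Throughout the appendix, write
$$J_x^\rho(\nu)=\mathbb E_{a\sim\nu(\cdot|x)}\rho(x,a)-\eta D_{\rm KL}\big(\nu(\cdot|x)\|\pi_0(\cdot|x)\big),\qquad J_x=J_x^{\rho^*}.$$
Then $J(\nu)-\mathbb E_xJ_x(\nu)$ does not depend on $\nu$.

*Proof of Proposition 1.* Center each reward in $\mathcal F$ at $\bot$, and let $\kappa=\epsilon^2/(144C)$. Take $O(\kappa^{-2}\log(2|\mathcal F|/\delta))$ records with one label $y$ each. By Hoeffding's inequality, with probability $1-\delta$ the empirical mean of $(y-\sigma(\rho))^2$ is within $\kappa$ of its expectation for every $\rho$ in the class.

Let $\mathcal V$ contain the functions whose empirical loss is within $2\kappa$ of the minimum. Then $\rho^*\in\mathcal V$, and every $\rho\in\mathcal V$ satisfies $\mathbb E_\mu(\sigma(\rho)-\sigma(\rho^*))^2\le4\kappa$. Hence $\operatorname{err}_\mu(\rho)\le144\kappa$ and $\mathbb E_\pi|\rho-\rho^*|\le\epsilon$.

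Let $\hat\pi$ maximize $\underline J(\nu)=\min_{\rho\in\mathcal V}\mathbb E_xJ_x^\rho(\nu)$. Then
$$\mathbb E_xJ_x(\hat\pi)\ge\underline J(\hat\pi)\ge\underline J(\pi)\ge\mathbb E_xJ_x(\pi)-\epsilon.\qquad∎$$

## B Proof of Theorem 1

Put $e_t=\hat\rho_t-\rho^*$ and $\pi_{T+1}=\pi_{f_{T+1}}$. Given the past, the learner's input in round $t$ is i.i.d. from $(\mu+\pi_t)/2$. Therefore
$$
\mathbb E\big[\operatorname{err}_\mu(\hat\rho_t)+\operatorname{err}_{\pi_t}(\hat\rho_t)\big]\le2\zeta.\tag{3}
$$

**The output policy.** Fix $x$, and let $Z_t=Z_{f_t}(x)$ and $q_t=Z_{t+1}/Z_t$. Every $f_t$ lies in $[-1,1]$, so $\prod_{t\le T}q_t\ge e^{-2/\eta}$. The AM–GM inequality gives
$$\frac1T\sum_{t=1}^Tq_t\ge\frac1\Lambda .$$
Since $\pi_te^{(f_{t+1}-f_t)/\eta}=q_t\pi_{t+1}$, the left side is the acceptance probability of one trial. This proves the bound on the number of trials.

The same identity shows that $\hat\pi=\sum_t\lambda_t\pi_{t+1}$, where $\lambda_t=q_t/\sum_sq_s$. Because $f_{t+1}\le f_t$, it also gives
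$$
\lambda_t\,\pi_{t+1}(a|x)\le\frac\Lambda T\,\pi_t(a|x).\tag{4}
$$

**Value decomposition.** By (1) and $f_{T+1}\le f_{t+1}\le\hat\rho_t$,
$$
J_x(\pi_{t+1})=\eta\log Z_{t+1}-\mathbb E_{\pi_{t+1}}[f_{t+1}-\rho^*]\ge\eta\log Z_{T+1}-\mathbb E_{\pi_{t+1}}|e_t|.
$$
By (1) again and $f_{T+1}=\min_t\hat\rho_t$,
$$
\eta\log Z_{T+1}\ge J_x(\pi)-\mathbb E_\pi\max_t|e_t|.
$$
The function $J_x$ is concave, so $J_x(\hat\pi)\ge\sum_t\lambda_tJ_x(\pi_{t+1})$. Combining these facts with Cauchy–Schwarz and (4) gives
$$
J_x(\pi)-J_x(\hat\pi)\le\Big(\sum_t\mathbb E_\pi e_t^2\Big)^{1/2}+\Big(\frac\Lambda T\sum_t\mathbb E_{\pi_t}e_t^2\Big)^{1/2}.
$$
Take expectations over $x$ and the data. Jensen's inequality, $\pi\le C\mu$ and (3) give the theorem. ∎

For a worst-case time bound, stop after $\lceil n\Lambda\rceil$ trials and sample from $\pi_0$. By concavity, this loses at most $e^{-n}$ in value.

## C Proof of Theorem 2

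### C.1 Tractability

Assume that $\tau$ is binding. Here $\rho^*=r^*$. Our learner predicts $0$ at $\bot$ and ignores records with that response.

**The learner.** Let $p=\zeta/(4H)$ and $N=O((m^2+\log(H/\zeta))/p)$. Rewards are multiples of $1/(8H)$. So $K=O(H^2\log(N/\zeta))$ labels per record recover all $N$ rewards exactly, with probability at least $1-\zeta/4$. A reward reveals $D$. If $D\le H$, it also reveals the bits $s_D[i]$ and $\langle s_D,u\rangle$.

For each level $j$, let $V_j$ be the span of the vectors $u$ in records with $D=j$.

- If $2^{\dim V_j-m}<p$, *skip* the level.
- Otherwise, the observed equations for $\langle s_j,u\rangle$ have at most $1/p$ solutions. Enumerate them. *Retain* one that opens the $j$-th commitment and agrees with the observed bits $s_j[i]$. If there is none, skip the level.

When the rewards are recovered correctly, the true secret qualifies in the second case. By binding, every retained vector contains the true key $k_j$. The learner outputs formula (2) with the retained vectors, treating skipped levels as passed. Its running time is $\operatorname{poly}(n,1/\zeta)$.

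**Its error.** Consider the following events about a record:

- $\{D=j,\ u\notin V\}$, for a level $j$ and a subspace $V$;
- $\{D=j,\ (s'[i],\langle s',u\rangle)\ne(s_j[i],\langle s_j,u\rangle)\}$, for a level $j$ and a vector $s'$.

There are at most $H(2^{m^2}+2^m)$ of them. With probability at least $1-\zeta/4$, each one of probability greater than $p$ occurs in the sample. Assume this, and assume that the rewards are recovered correctly.

The vector $u$ is uniform under every response policy. So a skipped level satisfies
$$\Pr(D=j)\le\Pr(u\in V_j)+\Pr(D=j,\ u\notin V_j)\le2p.$$
At a retained level, the probability that $D=j$ and a predicted bit is wrong is at most $p$. In all remaining cases the prediction is exact, since all retained keys are true. The expected error is therefore at most $2Hp+\zeta/2=\zeta$.

**The oracle.** Fix $x$ and $v\le1$. In each learned model, the reward for a first failure at level $j$ increases with $j$. So the model gives reward at least $v$ exactly when the response passes every retained level whose failure reward is below $v$.

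All models use the true keys. For their minimum $f$, the event $\{f\ge v\}$ therefore says that the response passes all levels in a computable set $U$. This event has $\pi_0$-probability $2^{-\ell|U|}$. To sample from it, choose $a_H,\dots,a_1$ in that order, using $F_{k_j}$ for $j\in U$ and uniform bits otherwise. Lemma 1 now applies.

The same procedure samples $\pi^*$ given any seed. This proves (a).

### C.2 The Lower Bound

The policy that always returns the fully passing response shows that
$$J(\pi^*)\ge1-\eta H\ell\log2>0.8 .$$
Draw a fresh prompt and a response from $\hat\pi$, and regard this test pair as the only query of round $T+1$. Then
$$\mathbb EJ(\hat\pi)\le\tfrac12+\Pr(\text{the test pair passes every level}).$$
Let $w=\lfloor H/(T+1)\rfloor$. It suffices to bound the last probability by $(T+2)Q2^{-\ell w}+\operatorname{negl}(n)$.

**Step 1: the offline data.** A response from $\pi^*$ fails some level with probability at most
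$$2^{H\ell}e^{-1/(2\eta)}=(2e^{-2})^{H\ell}\le2^{-\ell w}.$$
At a cost of $Q2^{-\ell w}$, we may therefore replace every offline response by the fully passing one. We call the resulting pairs *demonstrations*.

**Step 2: the first bad round.** Call a query in round $t$ *bad* if it is not a demonstration and it passes levels $1,\dots,tw$. We may assume that all offline records are drawn at the start. The test pair is a demonstration with probability at most $Q2^{-m}=\operatorname{negl}(n)$. Otherwise, it is bad whenever it passes every level.

Let $E_t$ be the event that $t$ is the first round containing a bad query. It remains to show that
$$
\sum_{t=1}^{T+1}\Pr(E_t)\le(T+1)Q2^{-\ell w}+\operatorname{negl}(n).\tag{5}
$$

**Step 3: hiding one block.** Fix $t$, and let $\mathcal B=\{(t-1)w+1,\dots,tw\}$. Run the algorithm until it submits round $t$, stopping early if a bad query occurs before then.

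Every query answered in this experiment is a demonstration, uses the response $\bot$, or first fails at a level at most $(t-1)w$. Its answer can be computed without using any level in $\mathcal B$. The secrets in $\mathcal B$ thus enter only in two ways:

- through their commitments;
- through evaluations of $F_{k_j}$ that generate the demonstrations or test for $E_t$.

First replace the commitments in $\mathcal B$ by commitments to $0^n$. Then replace the functions $F_{k_j}$ for $j\in\mathcal B$ by independent random functions. By Lemma 2(a,b), this changes $\sum_t\Pr(E_t)$ negligibly. Indeed, a distinguisher can choose $t$ and the replaced component at random, which loses only a polynomial factor.

**Step 4: guessing.** Consider the modified experiment. If a query passes levels $1,\dots,tw$, then $(x,a_{>tw})$ determines the whole query. So a bad query in round $t$ cannot share $(x,a_{>tw})$ with any demonstration.

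For a query that does not share this suffix, none of its $w$ inputs to the random functions was evaluated in producing the algorithm's view. It passes the block $\mathcal B$ with probability $2^{-\ell w}$. A union bound over the queries gives $\Pr(E_t)\le Q2^{-\ell w}$ in the modified experiment. This proves (5), and hence (b).

### C.3 An Algorithm with $H$ Rounds

Let $\ell=n$, and suppose that $s_1,\dots,s_{j-1}$ are known. In round $j$, on each fresh prompt, choose $a_j,\dots,a_H$ uniformly and fill in $a_{j-1},\dots,a_1$ so that they pass. Then $D=j$ with probability $1-2^{-n}$.

Condition on the index $i$. Up to an error of $2^{-n}$, the mean label is at most $\sigma((4j-3)/(8H))$ if $s_j[i]=0$, and at least $\sigma((4j-2)/(8H))$ if $s_j[i]=1$. These values differ by at least $1/(48H)$. Polynomially many single labels therefore recover $s_j$, except with probability $2^{-n}$.

After $H$ rounds, output the Gibbs policy of the recovered reward. It equals $\pi^*$ except with probability $H2^{-n}$. The Gibbs policy of any reward in $[0,1]$ has suboptimality at most $2$, so (c) follows. ∎

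## D Proof of Theorem 3

Let the seed be $z\in\{0,1\}^L$. Write $\rho_z$ for its centered reward, $\pi_z$ for its optimal policy, and $P_z$ for the law of one offline record with one label. Let $\kappa=\epsilon/(78C)$.

We first analyze an ideal algorithm. It draws $N$ records, samples $z'$ from the posterior over seeds, and outputs $\pi_{z'}$.

**The record laws are close.** For distinct seeds $\alpha$ and $\beta$, summing over datasets $S$ gives
$$
\Pr(z=\alpha,z'=\beta)=2^{-L}\sum_S\frac{P_\alpha^N(S)P_\beta^N(S)}{\sum_\gamma P_\gamma^N(S)}\le2^{-L}\sum_S\sqrt{P_\alpha^N(S)P_\beta^N(S)}.
$$
The last sum is the $N$-th power of the Hellinger affinity of $P_\alpha$ and $P_\beta$. That affinity is at most $\sqrt{1-\operatorname{TV}(P_\alpha,P_\beta)^2}$. Summing over pairs of seeds gives
$$\Pr\big(\operatorname{TV}(P_z,P_{z'})>\kappa\big)\le2^Le^{-N\kappa^2/2}.$$
A polynomial $N$ makes this at most $\epsilon/6$.

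**Close laws give a good policy.** Put $e=\rho_z-\rho_{z'}$. Since $\pi_{z'}$ is optimal for $\rho_{z'}$ on every prompt,
$$
J_x(\pi_z)-J_x(\pi_{z'})\le\mathbb E_{\pi_z}e-\mathbb E_{\pi_{z'}}e\le2.\tag{6}
$$
Suppose that $\operatorname{TV}(P_z,P_{z'})\le\kappa$. The two marginals of $(x,a)$ are then also $\kappa$-close. By the triangle inequality, $\mathbb E|\sigma(\rho_z)-\sigma(\rho_{z'})|\le2\kappa$ under either marginal. Hence $\mathbb E|e|\le12\kappa$ under either marginal.

Coverage holds for *both* seeds. So the mean of $|e|$ is at most $12C\kappa$ under each seed's optimal policy and prompt distribution. Changing the prompt distribution of $z'$ to that of $z$ costs at most $2\kappa$. By (6), the suboptimality is at most $26C\kappa=\epsilon/3$.

The ideal algorithm therefore has expected suboptimality at most $2\epsilon/3$.

**Implementation.** The dataset is a polynomial-time function of the seed and the sampling randomness. Apply Lemma 2(c) to this function with $\delta=\epsilon/6$, and take $z'$ from the returned preimage. For infinitely many $n$, this adds at most $2\delta=\epsilon/3$ to the expected suboptimality. ∎

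## E Proof of Theorem 4

### E.1 Tractability

With $O(H^2\log(N/\zeta))$ labels per record, we recover all valid prefix lengths except with probability $\zeta/2$. A prefix length reveals the validity of every chosen token up to and including the first invalid one.

Run one Perceptron for each pair $(j,b)$ on these revealed examples. Each makes at most $B^2$ mistakes (Novikoff, 1962). A wrong reward prediction implies a mistake on a revealed example. So a uniformly chosen iterate has expected error at most $2HB^2/N$. Taking $N=\lceil4HB^2/\zeta\rceil$ gives a reward learner.

Let $f$ be a minimum of such models. The event $\{f\ge j/H\}$ says that all models accept the first $j$ tokens. This is a product set, so Lemma 1 applies. It applies to $r^*$ for the same reason.

### E.2 The Hard Family

Let $q=2n^2$ and $M=\lceil n^{0.6}\rceil$. The seed consists of independent uniform secrets $s_1,\dots,s_H\in\{\pm1\}^n$. A prompt is $x=(v_1,\dots,v_H)$, where the $v_j$ are independent and uniform in $\{0,\dots,q-1\}^n$. Put $h_j=\langle s_j,v_j\rangle$.

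Call step $j$ *decisive* if both of the following hold:

- $|h_j-\mathbb E[h_j\mid s_j]|\le Mq$;
- $h_j$ is at distance more than $2n$ from $(q/2)\mathbb Z$.

At a decisive step, the only valid token is $\lfloor2(h_j\bmod q)/q\rfloor$. At other steps, both tokens are valid. The residue $h_j\bmod q$ is uniform. Together with Hoeffding's inequality, this shows that a step is non-decisive with probability at most
$$2e^{-2M^2/n}+(4n+1)/n^2=o(1).$$
Given the seed, these events are independent across steps.

**The verifiers are linear.** A token is invalid on at most $2M+1$ disjoint integer intervals $[l,r]$ of values of $h_j$. Consider
$$\prod_{[l,r]}(2h_j-2l+1)(2h_j-2r-1).$$
Each factor is an odd integer, so the product has absolute value at least $1$. It is negative exactly on those intervals.

Pad the product with factors equal to $1$ until it has $\Delta=4M+2$ factors. Each factor is the inner product of $\psi_j=(1,v_j/q)/\sqrt{n+1}$ with a vector of norm $n^{O(1)}$. We may therefore take $\phi_j=\psi_j^{\otimes\Delta}$. This gives $d=(n+1)^\Delta$ and $B=n^{O(\Delta)}=d^{O(1)}$.

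**The offline policy.** An LWE sample $(u,y)$ for $s_j$ gives a uniform vector $v_j=\lfloor qu\rfloor$ and a token $b_j=\lfloor2y\rfloor$. We have
$$qy\equiv h_j+\langle s_j,qu-v_j\rangle+qe\pmod q .$$
The middle term has absolute value at most $n$. Also $|qe|\le n$, except with probability $2e^{-n^2/8}$. Outside this exceptional event, $b_j$ is valid.

Define $\mu$ by drawing each $b_j$ from its conditional law given $v_j$, and flipping it if it is invalid. Then $\mu$ always earns reward $1$, so
$$J(\mu)\ge1-\eta H\log2>0.93 .$$

Suppose that a prompt has $g$ non-decisive steps. A uniform response has $j$ valid initial tokens with probability at most $2^{g-j}$. Therefore
$$Z_{r^*}(x)\le\sum_{j=0}^H2^{g-j}e^{10j}\le2^{g+1}(e^{10}/2)^H .$$
By (1), $J(\pi^*)\le1-\eta H\log2+\eta(\mathbb Eg+1)\log2$. Since $\mathbb Eg=o(H)$ and $H\to\infty$, this proves (a).

Part (b) follows from Theorem 1 with $\pi=\mu$, $C=1$ and $\Lambda\le d^2$.

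### E.3 The Lower Bound

Let $Q=\operatorname{poly}(d)$ bound the running time, and put $w=\lceil32\log(Qd^2)\rceil$. We show that
$$\mathbb EJ(\hat\pi)\le(T+1)w/H+o(1),$$
which implies (c). We may assume that $(T+1)w<H$.

As before, regard a test pair as round $T+1$. Call a query in round $t$ *bad* if its first $tw$ tokens are valid. Let $E_t$ be the event that $t$ is the first round containing a bad query. It suffices to prove that $\sum_t\Pr(E_t)=o(1)$.

**The distinguisher.** Fix $t$, and let $\mathcal B=\{(t-1)w+1,\dots,tw\}$. The distinguisher receives one stream of samples for each step in $\mathcal B$. The streams are either all LWE, with independent secrets, or all null. It draws the remaining secrets itself and simulates the algorithm as follows.

1. For every prompt, it obtains $(v_j,b_j)$ for $j\in\mathcal B$ from the streams.
2. In an offline record, it uses these $b_j$ as response tokens and reports reward $1$. For all other prompts, it keeps the $b_j$ hidden.
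3. Before round $t$, it rejects if a bad query occurs, and otherwise answers exactly. Both tasks require only $s_1,\dots,s_{(t-1)w}$.
4. In round $t$, it accepts if some query agrees with its prompt's hidden tokens on at least $3w/4$ steps of $\mathcal B$.

**Null streams.** The hidden tokens are uniform and independent of the algorithm's view. By Hoeffding's inequality, the acceptance probability is at most $Qe^{-w/8}$.

**LWE streams.** All tokens taken from the streams are valid, except with probability $2(Q+1)He^{-n^2/8}$. When they are valid, the simulation coincides with a true run.

For large $n$, a step is non-decisive with probability at most $1/8$. So every prompt has at most $w/4$ non-decisive steps in $\mathcal B$, except with probability $(Q+1)e^{-w/32}$. A valid token at a decisive step equals the hidden token. Hence $E_t$ forces acceptance outside these two exceptional events.

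**Conclusion.** The distinguisher runs in time $\operatorname{poly}(d)\le2^{n^{0.9}}$. Choose $t$ at random and replace the $w$ streams one at a time. By Assumption 1, the differences between the two acceptance probabilities sum over $t$ to at most $(T+1)w\,2^{-n^{0.9}}$. Since $T+1\le H\le d$,
$$
\sum_t\Pr(E_t)\le d\Big[Qe^{-w/8}+(Q+1)e^{-w/32}+2(Q+1)de^{-n^2/8}+2^{-n^{0.9}}\Big]=o(1).\qquad∎
$$
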